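# THE PRICE OF A COMMON VIEW: EXACT ROUND EXPONENTS FOR CONSENSUS ON STOCHASTIC PROPOSALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certificates that GRAIN gives for stochastic agents assume that every honest agent sees the same histogram of proposals. We determine how many rounds this common view costs. Our protocols are synchronous, deterministic and correct on every execution, with unbounded messages. A fraction $\beta<1/3$ of the $n$ agents is corrupted before the labels are drawn, and the adversary then sees all labels. For every fixed non-degenerate law $p$ on finitely many classes, the cost is $n^{\gamma+o(1)}$ rounds, where $\gamma\in(0,1)$ solves $\sum_c p(c)^{1-\gamma}=1/(1-\beta)$. The left side is GRAIN's collision function at a fractional order. The lower bound holds even if the protocol knows $p$, and one protocol attains the exponent for all $p$. For two classes, the certification threshold $\Delta/(2+\Delta)$ is also a threshold for time. Seven rounds suffice with high probability below it, while above it the cost is polynomial, with an exponent that we compute. For binary agreement under an unknown law, the minimax exponent is $\log_2\frac1{1-\beta}$.

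## 1 INTRODUCTION

Each agent in a group can check whether one proposal has a safe lead. Getting all agents to the same verdict is harder, because a faulty agent can report different proposals to different peers. GRAIN (Anonymous, 2026) settles the first problem for agents whose labels are independent draws from a law $p$. The mode can be certified up to a fault fraction $\beta^*=\Delta/(2+\Delta)$, where $\Delta$ is the top-two margin of $p$. That paper sets the second problem aside by assuming a common view.

Classical theory gives two prices for the assumption. With $f$ faults, a deterministic protocol needs $f+1$ rounds in the worst case (Fischer & Lynch, 1982). With fresh coins, Byzantine agreement takes $O(\log n)$ expected rounds against a static adversary who sees everything sent so far (Goldwasser et al., 2006). Stochastic proposals fit neither case. They are random, but they are drawn once, from an unknown law, and the adversary may read them before acting.

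We show that the price is set by the function that GRAIN uses to measure unanimity,

$$A(t)=\sum_{c:\,p(c)>0}p(c)^t .$$

At an integer $t$, this is the probability that $t$ proposals coincide. The number of rounds is determined by the order $t<1$ at which $A(t)=1/(1-\beta)$.

**Three tasks.** **Common view (Q1).** How long does it take to agree on the histogram? **Certification (Q2).** Is it faster to agree only on the certificate? **Classical validity (Q3).** How fast is ordinary agreement when the law is unknown?

**Contributions.** All results concern the model of §3.

1. **The exponent of a common view** (§4.1). For every non-degenerate law it is the root $\gamma$ of $A(1-\gamma)=1/(1-\beta)$.
2. **A transition at the certification threshold** (§4.2). For two classes with $0<\Delta<1$, the cost changes from constant to polynomial at $\beta^*$. We give the exponent at every $\beta\in(\beta^*,1/3)$.
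3. **The minimax exponent of binary agreement** (§4.3). It equals $\log_2\frac1{1-\beta}$, which is below $0.585$.

The results are asymptotic and count only rounds. The matching protocols use very long messages.

## 2 RELATED WORK

**Certificates.** Xu et al. (2026) give the plurality criterion for an observed histogram. GRAIN derives from it the honest margin $2f$ and the threshold $\beta^*$. Both work from a consistent delivered view.

**Round complexity.** Against a static adversary, Chor et al. (1989) show that a $t$-round protocol fails with a probability that is positive but decays at least exponentially in $t$. Efron (2026) amplifies such a rare failure to prove an $\Omega(f^2/(n\log n))$ round bound, using corruptions chosen after seeing the randomness. Our lower bound has the same outline, but its coalition must be fixed in advance. Our upper bound shows that this changes the exponent. Condition-based protocols gain speed on restricted sets of inputs (Mostéfaoui et al., 2006). We know of no earlier superconstant lower bound in our model, and no earlier sublinear common-view protocol for it.

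**Coalitions.** On the uniform cube, a small linear coalition can force any event of probability $n^{-c}$, for small $c$ (Kahn et al., 1988). Bourgain et al. (2014) reach every inverse polynomial with coalitions slightly smaller than $n/2$. They also use random clauses to build events of probability $\exp(-n^{1-c})$ that cannot be forced. Filmus et al. (2019) and Chattopadhyay & Gurumukhani (2026) force one of two outcomes in more general product spaces. We need to force a prescribed event of stretched-exponential probability, measured under a law other than $p$, and we prove the required bound.

**Borrowed techniques.** The lower bound uses a bivalency argument (Aguilera & Toueg, 1999), coordinate compression (Bourgain et al., 1992), and hypercontractivity in the manner of Kahn et al. (1988) and Friedgut (1998). The protocol combines committee elimination (Russell & Zuckerman, 2001; Ben-Or et al., 2006) with random clauses like those of Bourgain et al. (2014). It also uses the broadcast of Bracha (1987) and the graded vote of Berman et al. (1989).

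## 3 PROBLEM FORMULATION

There are $n$ identified agents, connected by synchronous authenticated point-to-point channels. Agent $i$ holds a label $x_i$ in a fixed finite alphabet $\mathcal C$, the set of classes at the chosen grain. Fix $0<\beta<1/3$, and put $f=\lfloor\beta n\rfloor$ and $h=n-f$. A law is *non-degenerate* if it gives positive mass to at least two classes.

**Assumption 1.** (i) The adversary knows the protocol and $p$, and fixes a Byzantine set $B$ with $|B|\le f$. (ii) The honest labels are then drawn i.i.d. from $p$ and shown to the adversary. (iii) Honest agents are deterministic, with unbounded messages and local computation.

**Definition 1 (Tasks).** On every execution with at most $f$ faults, all honest agents must decide, and must decide the same value. Each task adds one requirement.

- *Common view.* The value is a histogram with at most $n$ entries that contains the honest histogram.
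- *Certification.* The value is $\perp$ or the strict plurality class of the honest labels. It is that class whenever its honest count exceeds every other by more than $2f$.
- *Classical agreement.* The value is a class, and it is $c$ whenever all honest labels are $c$.

Certification is the guarantee of GRAIN's Proposition 5, now required without a common view.

Let $T$ be the round by which all honest agents have decided. They may keep sending messages afterwards. A protocol *attains $\gamma$ at $p$* if, against every adversary, $T=O(n^\gamma\log^3 n)$ with probability $1-O(n^{-2})$. It *needs $\gamma$ at $p$* if, for every $\gamma'<\gamma$, some adversary makes $T>n^{\gamma'}$ with probability $1-o(1)$.

## 4 THE ROUND EXPONENTS

### 4.1 COMMON VIEW: COLLISIONS OF FRACTIONAL ORDER

**Theorem 1 (Price of a common view; proofs in Appendix A).** *For a non-degenerate law $p$, let $\gamma(p)\in(0,1)$ be the root of*

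$$A(1-\gamma)=\frac1{1-\beta}. \tag{1}$$

*Every common-view protocol needs $\gamma(p)$ at $p$. A single common-view protocol attains $\gamma(p)$ at every non-degenerate $p$.*

The root exists and is unique because $A$ is strictly decreasing, $A(1)=1$ and $A(0)\ge2$. For the uniform law on $m$ classes it is $\log_m\frac1{1-\beta}$. At $\beta=0.3$, the law $(0.8,0.15,0.05)$ has exponent about $0.45$, and the uniform law on 24 classes has exponent about $0.11$.

### 4.2 CERTIFICATION: THE THRESHOLD ALSO GOVERNS TIME

**Theorem 2 (Transition at $\beta^*$).** *Let $|\mathcal C|=2$ and $p=\big(\frac{1+\Delta}2,\frac{1-\Delta}2\big)$ with $0<\Delta<1$. There is a certification protocol, independent of $p$, with the following properties.*

*(i) If $\beta<\Delta/(2+\Delta)$, then $T\le7$ with probability $1-e^{-\Omega(n)}$ against every adversary.*

*(ii) If $\beta>\Delta/(2+\Delta)$, it attains*

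$$\gamma=\min_{c}\frac{\ln\frac{q(c)}{(1-\beta)p(c)}}{\ln\frac1{p(c)}}\in(0,1),\qquad q=\Big(\frac{1+\beta}2,\frac{1-\beta}2\Big), \tag{2}$$

*and every certification protocol needs this $\gamma$ at $p$.*

Above the threshold, the adversary can therefore delay even a decision to abstain for polynomially many rounds.

### 4.3 CLASSICAL VALIDITY: THE WORST LAW

**Theorem 3 (Minimax exponent).** *Let $|\mathcal C|=2$ and $\gamma=\log_2\frac1{1-\beta}$. Some classical agreement protocol attains $\gamma$ at every law, with constants independent of the law. For every classical agreement protocol there is a non-degenerate law at which it needs $\gamma$, along an infinite sequence of $n$.*

## 5 TWO MECHANISMS

### 5.1 STEERING: A FIXED COALITION REACHES A SLOW INPUT

Let $d(x)$ be the decision in the fault-free run on $x\in\mathcal C^n$. Call $x$ *pivotal* if changing one label can change $d(x)$.

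**Lemma 4 (Slow executions).** *Let $n$ be large and $t\le f$. Every pivotal $x$ has a set $S(x)$ of at most $t$ agents with the following property. If $S(x)\subseteq B$ and the honest labels agree with $x$, the adversary can make $T>t$.*

The set $S(x)$ depends on labels that the adversary has not seen when it fixes $B$. The coalition must therefore use its own labels to reach an input whose slow set it already owns. The next two results show when it can.

Identify a law on $\{1,\dots,m\}$ with its distribution function $\Phi$. For $t>0$, $\Phi^t$ is again a distribution function.

**Lemma 5 (Planting).** *Fix $\Phi$ with full support on $\{1,\dots,m\}$, $m\ge2$, and fix $0<\alpha<1-\theta<1$. There is a constant $C$ such that the following holds for all $n$, $\ell\ge1$ and $\varepsilon\in(0,1)$. Suppose an increasing set $\mathcal E\subseteq\{1,\dots,m\}^n$ has probability at least $e^{-\ell}$ under i.i.d. coordinates with law $\Phi$. Then there is a set $J$ with*

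$$|J|\le C(\ell/\varepsilon)^{1/\alpha}$$

*such that a vector equal to $m$ on $J$, and i.i.d. with law $\Phi^{1/\theta}$ elsewhere, lies in $\mathcal E$ with probability at least $1-\varepsilon$.*

**Proposition 6 (Steering).** *Fix a non-degenerate $p$, $b\in(0,1)$ and $0<\gamma'<\gamma<1$. Let the laws $q_n$ satisfy $q_n(c)\ge(1-b)p(c)^{1-\gamma}$ for all $c$, and let $\mathcal E\subseteq\mathcal C^n$ satisfy $q_n^{\otimes n}(\mathcal E)\ge\exp(-O(n^{\gamma'}))$. Then there is a set $B$ of size at most $bn+o(n)$ such that, with probability $1-o(1)$ over $x\sim p^{\otimes n}$, some point of $\mathcal E$ agrees with $x$ outside $B$.*

**Proposition 7 (Lower-bound criterion).** *Let $p$ be non-degenerate, let $0<\gamma<1$, and let $q_n\to q$ be laws with*

$$q(c)\ge(1-\beta)\,p(c)^{1-\gamma}\quad\text{for all }c. \tag{3}$$

*If the pivotal inputs of a protocol have $q_n^{\otimes n}$-probability at least $(n+1)^{-2}$, the protocol needs $\gamma$ at $p$.*

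### 5.2 VETOES: A CLASS THAT IS NOT INFLATED ELECTS A COMMITTEE

Each of our protocols begins with five rounds of Bracha's broadcast of the labels. The *view* $U_j^t$ is the set of (sender, label) pairs that agent $j$ has accepted by round $t$. Honest views may differ.

**Proposition 8 (Upper-bound criterion).** *There is a routine* Agree*, started after round 5 and independent of $p$, that solves classical agreement for arbitrary inputs from any finite set. It decides in two rounds on unanimous inputs.*

*Fix a class $c$, a number $a\in(0,1)$ with $a\le p(c)$, and $\gamma\in(0,1)$. For each $B$, the following holds with probability $1-O(n^{-2})$ over the labels. In every execution in which some honest view $U_j^5$ contains at most*

$$(1-\beta)\,a^{1-\gamma}\,n+1 \tag{4}$$

*labels $c$,* Agree *decides within $O(n^\gamma\log^3n)$ rounds. The constants depend only on $a,\gamma,\beta$ and $|\mathcal C|$.*

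Conditions (3) and (4) are complementary. To delay the protocol, the adversary must inflate every class $c$ to frequency $(1-\beta)p(c)^{1-\gamma}$. These frequencies can sum to at most one, which gives Eq. (1).

## 6 DISCUSSION

**Finer grains are faster.** Splitting a class lowers $A(t)$ for $t>1$ and raises it for $t<1$. The same refinement that makes honest unanimity rarer therefore makes a common view cheaper.

**Proposals are weak coins.** Every non-degenerate law improves on $f+1$ rounds by a polynomial factor. No fixed law gives a common view in polylogarithmic time. As $\beta\to0$, the exponent in Eq. (1) is asymptotic to $\beta$ divided by the Shannon entropy of $p$ in nats.

## 7 LIMITATIONS

The lower bounds require an adversary who sees all labels. They do not cover private channels or fresh draws during the run. The upper bounds rely on a probabilistic construction and on messages of length up to exponential in $n$, and they bound decision time only. The alphabet and $\beta$ are fixed as $n$ grows. Theorems 2 and 3 treat two classes, and Theorem 2 omits the point $\beta=\beta^*$.

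## 8 CONCLUSION

Under Assumption 1, GRAIN's common view can be built from the proposals alone in $n^{\gamma+o(1)}$ rounds, where $A(1-\gamma)=1/(1-\beta)$, and no protocol has a smaller exponent. For two classes, certification avoids a polynomial cost below $\Delta/(2+\Delta)$ and cannot avoid one above it.

## A PROOFS

Write $D(\cdot\|\cdot)$ for relative entropy. We use the inequalities of Hoeffding and Pinsker, Gibbs' inequality $\mathbb E_\nu\varphi\le D(\nu\|\mu)+\ln\mathbb E_\mu e^\varphi$, and two published results.

**Fact A** (Ahlswede & Gács, 1976; see Anantharam et al., 2013, Theorems 1(d) and 3). *Let $(Y,Z)$ be finite-valued with law $\mu$. For a law $\nu$ of $Z$, let $\nu_Y$ be the law of $Y$ induced through $\mu(y\mid z)$. Suppose $D(\nu_Y\|\mu_Y)\le\sigma D(\nu\|\mu_Z)$ for all $\nu$. Then for every $\sigma'>\sigma$ and all large $r$, every function $u$ satisfies $\|\mathbb E[u(Y)\mid Z]\|_r\le\|u(Y)\|_{\sigma'r}$. The same inequality holds for any number of independent copies of $(Y,Z)$.*

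**Fact B** (Pease et al., 1980). *Among $L$ participants with fewer than $L/3$ faults, classical agreement on any finite set has a deterministic protocol with $O(L)$ rounds.*

### A.1 Lemma 4

A configuration is the tuple of all agents' states at some time $k\le t$. Continue it without deviations until time $t$. Its *value* is the decision then held by more than $n/2$ agents, or "none" if there is no such decision.

It suffices to find a run from $x$ in which at most $t$ agents deviate and no decision is held by more than $n/2+1$ agents at time $t$. Any $B$ containing the deviating agents can play this run. Since $h>n/2+1$ and honest agents never disagree, some honest agent is then undecided.

If $x$ has value "none", use the fault-free run. Otherwise its value is $d(x)$, and it has a neighbour with a different value. We maintain configurations $K,K'$ at time $k$ with three properties. They have different values, they differ only in the state of one agent $j$, and $K$ is reachable from $x$ with at most $k$ deviating agents.

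For $0\le i\le n$, form a configuration at time $k+1$ as follows. Agents $1,\dots,i$ take their states from the successor of $K'$, and the others take theirs from the successor of $K$. Each such hybrid is reachable from $K$ with only $j$ deviating. The two extreme hybrids have different values, so two consecutive hybrids do. They are the next pair.

At time $t$, a decision held by more than $n/2+1$ agents in $K$ would be the value of both $K$ and $K'$. So there is no such decision. ∎

### A.2 Lemma 5

The positive constants $c,C$ depend only on $\Phi,\theta,\alpha$ and may change from line to line. Write $y^{i\to a}$ for $y$ with coordinate $i$ set to $a$. These $m$ points form the *$i$-line* through $y$.

Choose $\delta>0$ and $\lambda>1/(1-\alpha)$ such that $\kappa=(1+\delta)\lambda<1/\theta$. Independently for each $i$, let

$$X_i\sim\Phi,\qquad Y_i=\max(X_i,W_i),\qquad Z_i=\max(Y_i,W_i'),$$

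where $W_i\sim\Phi^\delta$ and $W_i'\sim\Phi^{\kappa-1-\delta}$ are independent of each other and of $X_i$. Then $Y_i\sim\Phi^{1+\delta}$ and $Z_i\sim\Phi^\kappa$. Let $\mu$ be the law of the Markov chain $(X,Y,Z)$.

Three conditional laws have full support: $X_i$ given $Y_i=m$, $Y_i$ given $Z_i=m$, and $Z_i$ given $Y_i=1$. Let $1/M$ be the smallest mass in any of them. Put

$$F(y)=\mu(X\in\mathcal E\mid Y=y),\qquad \Pi u(z)=\mathbb E_\mu[u(Y)\mid Z=z].$$

The function $F$ is increasing. To see this, realise $X_i$ and $W_i$ as the cells $(\Phi(a-1),\Phi(a)]$ of continuous variables on $(0,1]$ with distribution functions $t$ and $t^\delta$. Given that their maximum is $y$, the first variable equals $y$ with probability $1/(1+\delta)$ and is otherwise uniform on $(0,y)$. This law is stochastically increasing in $y$.

**Step 1: a hypercontractive inequality.** Similarly, realise $Y_i$ and $Z_i$ as cells of a uniform variable $\tilde Y$ and of a variable $\tilde Z$ with density $\lambda z^{\lambda-1}$. Given $\tilde Z=z$, the variable $\tilde Y$ equals $z$ with probability $1/\lambda$ and is otherwise uniform on $(0,z)$.

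Let $\nu$ be a law of $Z_i$, lifted to $\tilde Z$ with a relative density that is constant on cells. Let $v$ be the relative density of $\nu_Y$, viewed as a step function on $(0,1]$. Put $V(z)=\int_0^zv$ and $\varphi(z)=\lambda\,\mathbb E[\ln v(\tilde Y)\mid\tilde Z=z]$. Jensen's inequality gives $e^{\varphi(z)}\le v(z)(V(z)/z)^{\lambda-1}$, so

$$\mathbb E_\mu e^\varphi\le\int_0^1\lambda vV^{\lambda-1}=1.$$

Gibbs' inequality now gives $\lambda D(\nu_Y\|\mu_{Y_i})=\mathbb E_\nu\varphi\le D(\nu\|\mu_{Z_i})$. By Fact A there are $s_0\ge2$ and $r_0>s_0/(1-\alpha)$ such that, in every dimension,

$$\|\Pi u\|_{r_0}\le\|u\|_{s_0}. \tag{5}$$

Fix $s>s_0$ such that $r=s/(1-\alpha)<r_0$.

**Step 2: an extremal change of measure.** Let $g\ge0$ maximise $\|\Pi(Fg)\|_r$ subject to $\|g\|_s=1$, and let $\Lambda$ be the maximum. The constant function $1$ shows that $\Lambda\ge e^{-\ell}$. Put

$$G=Fg,\qquad \psi=(\Pi G/\Lambda)^{r-1},\qquad K(y)=\mathbb E_\mu[\psi(Z)\mid Y=y].$$

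For every $g'\ge0$ we have $\mathbb E[g'FK]=\mathbb E[\psi\,\Pi(Fg')]\le\Lambda\|g'\|_s$, with equality at $g$. The equality case of Hölder's inequality gives $FK=\Lambda g^{s-1}$.

As in a Doob transform, define

$$P(x,y,z)=\mu(x,y,z)\,\mathbf 1_{\mathcal E}(x)\,g(y)\,\psi(z)/\Lambda.$$

This is a probability law with marginals $P_Y=g^s\mu_Y$ and $P_Z=(\Pi G/\Lambda)^r\mu_Z$. Under $P$ we have $Z\ge X\in\mathcal E$, so $Z\in\mathcal E$.

For an event $R$ determined by $Y$, we have $P(R\mid Z)=\Pi(G\mathbf 1_R)/\Pi G$. The maximality of $g$ therefore gives

$$\mathbb E_P\big[P(R\mid Z)^r\big]=\frac{\|\Pi(Fg\mathbf 1_R)\|_r^r}{\Lambda^r}\le\|g\mathbf 1_R\|_s^r=P(R)^{r/s}. \tag{6}$$

Let $D=D(P\|\mu)$, and let $D_Y,D_Z$ be the divergences of the two marginals. The formula for $P$ gives

$$D=\tfrac1sD_Y+(1-\tfrac1r)D_Z+\ln\tfrac1\Lambda .$$

By Eq. (5) and Hölder's inequality, the function $(P_Y/\mu_Y)^{1/s_0}(P_Z/\mu_Z)^{1-1/r_0}$ has $\mu$-mean at most one. Gibbs' inequality then gives $\frac1{s_0}D_Y+(1-\frac1{r_0})D_Z\le D$. Both coefficients here are strictly larger than those in the previous display. Hence $D\le(1-c)D+\ell$, that is,

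$$D\le C\ell. \tag{7}$$

**Step 3: few lines are rough.** Since $\Phi^\kappa(a)>\Phi^{1/\theta}(a)$ for $a<m$, we can fix $\eta\in(0,1/8)$ with the following property. Any law obtained by reweighting $\Phi^\kappa$ with factors in $[(1-8\eta)^r,(1+8\eta)^r]$ and normalising is stochastically dominated by $\Phi^{1/\theta}$.

Call a function *flat* on a line if its maximum there is at most $1+\eta$ times its minimum. Let $R_i$ be the event that $F$ or $K$ is not flat on the $i$-line through $Y$. We claim that

$$\sum_iP(R_i)\le C\ell. \tag{8}$$

If $y_i=m$ and $P_Y(y)>0$, then

$$\frac{F(y^{i\to a})}{F(y)}=\mathbb E_P\left[\frac{\mu(X_i\mid Y_i=a)}{\mu(X_i\mid Y_i=m)}\;\middle|\;Y=y\right].$$

The integrand lies in $[0,M]$ and has mean one under $\mu(\cdot\mid Y_i=m)$. So if $F$ is not flat on this line, Pinsker's inequality gives $D(P_{X_i\mid y}\|\mu_{X_i\mid y})\ge c$. The $X_i$ are independent under $\mu$ given $Y$, so the $P$-expected sum of these divergences is at most $D$. By Eq. (7),

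$$\sum_iP(Y_i=m,\ F\text{ is not flat on the }i\text{-line})\le C\ell.$$

The same argument, with $Z_i$ in place of $X_i$, gives

$$\sum_iP(Y_i=1,\ K\text{ is not flat on the }i\text{-line})\le C\ell.$$

It remains to remove the conditions on $Y_i$. The definition of $M$ gives

$$\Pi G(z^{i\to a})\le M\,\Pi G(z^{i\to m}). \tag{9}$$

Moreover, $Y_i=m$ forces $Z_i=m$, and $\mu(Z_i=m\mid Y_i=a)\ge1/M$ for every $a$. Hence $K(y^{i\to a})$ lies between $M^{-1}$ and $M^{r-1}$ times $K(y^{i\to m})$.

Now $P_Y\propto(FK)^{s/(s-1)}\mu_Y$ and $F$ is increasing. So $P(Y_i=m\mid Y_{-i})\ge c$ always, and $P(Y_i=1\mid Y_{-i})\ge c$ whenever $F$ is flat on the line. Together with the two sums above, this proves Eq. (8).

**Step 4: bad lines of $Z$ are much rarer.** Let $z_i=m$ and $P_Z(z)>0$. Then

$$\frac{\Pi G(z^{i\to a})}{\Pi G(z)}=\mathbb E_P\left[\frac{\sum_b\mu(Y_i=b\mid Z_i=a)\,G(Y^{i\to b})}{\sum_b\mu(Y_i=b\mid Z_i=m)\,G(Y^{i\to b})}\;\middle|\;Z=z\right].$$

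The integrand lies in $[0,M]$. Outside $R_i$, the function $G=F^{s/(s-1)}(K/\Lambda)^{1/(s-1)}$ varies along the line by a factor of at most $(1+\eta)^3$, so the integrand is within $7\eta$ of one. The ratio on the left is therefore within $7\eta+M\,P(R_i\mid Z=z)$ of one.

Let $O_i$ be the event that the $P$-law of $Z_i$ given $Z_{-i}$ is not dominated by $\Phi^{1/\theta}$. By the choice of $\eta$, the event $O_i\cap\{Z_i=m\}$ implies $P(R_i\mid Z)>\eta/M$. By Eq. (9), $P(Z_i=m\mid Z_{-i})\ge c$. Markov's inequality and Eq. (6) give

$$P(O_i)\le C\,P(R_i)^{1/(1-\alpha)}.$$

Let $J=\{i:P(R_i)>\tau\}$. By Eq. (8),

$$|J|\le C\ell/\tau,\qquad \sum_{i\notin J}P(O_i)\le C\ell\,\tau^{\alpha/(1-\alpha)}.$$

Choose $\tau$ so that the second bound equals $\varepsilon$. Then $|J|\le C(\ell/\varepsilon)^{1/\alpha}$.

**Step 5: coupling.** Generate $Z\sim P_Z$ one coordinate at a time. The law of $Z_i$ given $Z_{<i}$ is a mixture of its laws given $Z_{-i}$, and the undominated ones have total weight $P(O_i\mid Z_{<i})$. For $i\notin J$ we can therefore draw $Z_i'\sim\Phi^{1/\theta}$, independent of all earlier draws, so that $Z_i'<Z_i$ has probability at most $P(O_i)$. Set $Z_i'=m$ on $J$. With probability at least $1-\varepsilon$ we have $Z'\ge Z$, and hence $Z'\in\mathcal E$. ∎

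### A.3 Proposition 6

Put $\theta=1-\gamma$. For every $E\subseteq\mathcal C$,

$$q_n(E)\ge(1-b)\sum_{c\in E}p(c)^\theta\ge(1-b)\,p(E)^\theta. \tag{10}$$

We replace the coordinates, one at a time, by copies of $(0,1]\cup\{\infty\}$. An original coordinate has *reference law* $q_n$ and *honest law* $p$. The reference law of a new coordinate is $\infty$ with probability $b$ and otherwise uniform on $(0,1]$. Its honest law has distribution function $t^{1/\theta}$ on $(0,1]$.

To replace coordinate $i$, consider each $i$-line, and let $E$ be the set of labels on it that lie outside the current set. The new section on that line is empty if $E=\mathcal C$, and is $(p(E)^\theta,1]\cup\{\infty\}$ otherwise. By Eq. (10), the reference probability does not fall. Larger sections map to larger sections, so coordinates replaced earlier remain increasing.

The replacement does not raise any coalition's probability of reaching the set when the other coordinates have their honest laws. If $i$ is in the coalition, this holds because exactly the nonempty sections remain nonempty. If $i$ is not, fix the other honest coordinates and let $E_u$ be the excluded set when the coalition plays $u$. Its failure probability changes from $p(\bigcap_uE_u)$ to $\min_up(E_u)$, which is no smaller.

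The final set is increasing and has reference probability at least $e^{-\ell}$, where $1\le\ell=O(n^{\gamma'})$. The probability that more than $bn+\sqrt{\ell n}$ coordinates equal $\infty$ is at most $e^{-2\ell}$. So there is a set $B_0$ with $|B_0|\le bn+\sqrt{\ell n}$ such that fixing $B_0$ to $\infty$ leaves a section of Lebesgue measure at least $e^{-\ell-1}$.

This section is a union of products of the cells cut out of $(0,1]$ by the points $p(E)^\theta$. There are at least two cells, and they do not depend on $n$. Apply Lemma 5 with $\gamma'<\alpha<\gamma$ and $\varepsilon=1/\ln n$. It gives $|J|=o(n)$, and $B=B_0\cup J$ is the required coalition. ∎

### A.4 Proposition 7

Fix $0<\gamma'<\gamma''<\gamma$ and put $t=\lfloor n^{\gamma'}\rfloor$. With $\gamma''$ in place of $\gamma$, inequality (3) is strict on the support of $p$. So there is $b\in(0,\beta)$ such that $q_n(c)\ge(1-b)p(c)^{1-\gamma''}$ for all $c$ and all large $n$.

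Put $\delta=(\beta-b)/2$. A uniformly random set of $\lfloor\delta n\rfloor$ agents contains a given $S(x)$ with probability at least $(\delta/2)^t$. By averaging, some such set $B_1$ makes

$$\mathcal E=\{x\text{ pivotal}:S(x)\subseteq B_1\}$$

have $q_n^{\otimes n}$-probability at least $(n+1)^{-2}(\delta/2)^t=\exp(-O(n^{\gamma'}))$.

Proposition 6, with exponent $\gamma''$, gives a coalition $B_2$ for $\mathcal E$. The adversary corrupts $B_1\cup B_2$, which has at most $f$ members for large $n$. With probability $1-o(1)$, some $x\in\mathcal E$ agrees with all honest labels. Lemma 4 then gives $T>t$. ∎

### A.5 Proposition 8

Throughout, $n$ is large. For smaller $n$, use Fact B after one graded vote (defined below).

**Views.** In round 1 each agent sends its label to all, and in round 2 it echoes one label per sender. In later rounds it announces "ready for $(i,c)$" once it has $n-f$ echoes of that pair or $f+1$ such announcements. It accepts the pair on $2f+1$ announcements.

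Any two sets of $n-f$ echoers share an honest member, so honest views never assign different labels to one sender. Every honest view $U_j^3$ contains all honest pairs. If an honest agent accepts a pair, then $f+1$ honest agents have announced it, and all honest agents announce it by the next round. Hence

$$U_j^t\subseteq U_{j'}^{t+1}\quad\text{for all honest }j,j'. \tag{11}$$

**Veto systems.** Put $\tau=(1/3-\beta)^2$. Let $L$ be a power of two in $[4\tau^{-1}\ln n,\,n]$. Let $w\le\ln^2n$ be a positive integer with $a_w:=(4n)^{-1/w}\ge1/\ln n$. Set

$$k=\lfloor a_wh-n^{2/3}\rfloor,\qquad \rho=\frac{12\ln n}{\binom kw},\qquad N=\lfloor e^{\tau L}\rfloor.$$

For each $z\le N$, choose a committee by filling $L$ seats with independent uniform agents. Also choose a family $\mathcal V_z$ that contains each $w$-set of agents independently with probability $\rho$. A set of agents *spares* $z$ if it contains no member of $\mathcal V_z$. A committee is *bad* if $B$ holds at least $L/3$ of its seats, and *good* otherwise.

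With probability $1-o(1)$, the following properties hold together.

- **(V1)** Every set $V$ with $\rho\binom{|V|}w\le\tau L/4$ spares some $z$.
- **(V2)** For every $B$ with $|B|\le f$, fewer than $n$ committees are bad.
- **(V3)** For every $z$ and every set of $h$ agents, a uniform $k$-subset of that set spares $z$ with probability at most $n^{-3}$.

For (V1), note that $\rho\le1/2$, so $V$ spares each $z$ independently with probability at least $e^{-\tau L/2}$. It spares none with probability at most $e^{-n^2/2}$. Take a union bound over the $2^n$ sets.

For (V2), each committee is bad with probability at most $e^{-2\tau L}$. The probability that $n$ of them are bad is at most $(Ne^{-2\tau L})^n\le n^{-4n}$. Take a union bound over $B$.

For (V3), let $\phi$ be the sparing probability, as a function of $\mathcal V_z$. Let $K_1,\dots,K_n$ be independent uniform $k$-subsets. Then $\mathbb E\phi^n=\mathbb E(1-\rho)^Q$, where $Q$ counts the $w$-sets contained in some $K_j$.

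Given the earlier sets, $K_j$ meets each of them in at most $k^2/h+n^{2/3}$ agents, except with probability $ne^{-2n^{1/3}}$. In that case each earlier set contains at most a fraction

$$(k/h+n^{2/3}/k)^w\le2a_w^w=\frac1{2n}$$

of the $w$-subsets of $K_j$. So at least half of those subsets are new, and

$$\mathbb E\phi^n\le\big(n^{-6}+ne^{-2n^{1/3}}\big)^n\le n^{-5n}.$$

Thus $\Pr[\phi>n^{-3}]\le n^{-2n}$. Take a union bound over the at most $(2e)^n$ choices.

Fix one system with these properties for each pair $(w,L)$. None depends on $p$.

**Graded votes.** Each agent holds a current value, initially its input. In a graded vote it sends this value to all, and in the next round it supports any value that it received $n-f$ times. It adopts a value with $f+1$ supporters, and is *firm* if that value has $n-f$ supporters.

Honest agents support at most one value between them. So if one honest agent is firm, all honest agents end with its value. If all start with the same value, all are firm on it.

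**The routine.** Agree has one phase for each triple $(c,w,L)$, in increasing order of $L$. In a phase, say that a view spares $z$ if the set of senders labelled $c$ in that view does.

1. Take a graded vote. Firm agents that have not yet decided decide their value.
2. Take a second graded vote. Firm agents are locked for this phase.
3. In parallel, each committee $z$ runs Fact B twice, with agents simulating their seats. One run is on the members' current values. The other is on the bit "my round-4 view spares $z$". Members announce both results, and every agent takes majorities over the seats, using a default if there is none.
4. Committee $z$ is *open* for an agent if its announced bit is 1 and the agent's round-3 view spares $z$. An unlocked agent adopts the value of its first open committee, if it has one.

After the last phase, all agents run Fact B on their current values, and undecided agents decide its result.

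Once all honest agents hold the same value at the start of a graded vote, they are firm in every later vote and keep that value. A decision in step 1 creates this state. So Agree is correct on every execution, and it decides in two rounds on unanimous inputs.

**A successful phase.** Given $c,a,\gamma$, take $w=\lfloor\ln(4n)/\ln(1/a)\rfloor$. Then $a_w\le a$, $a_w\to a$ and $a^w\le1/(4na)$. For any set $V$ whose size is bounded by (4),

$$\rho\binom{|V|}w\le12\ln n\,\Big(\frac{|V|}{k-w}\Big)^w=O\Big(\frac{a^{(1-\gamma)w}}{a_w^w}\ln n\Big)=O(n^\gamma\ln n).$$

So (V1) covers all such sets for some $L=O(n^\gamma\ln n)$. Consider the phase $(c,w,L)$.

Fix $h$ honest agents. Except with probability $e^{-2n^{1/3}}$, at least $k$ of them have label $c$, and by symmetry a random $k$-subset of those is then uniform. By (V2) and (V3), with probability $1-O(n^{-2})$ the honest agents labelled $c$ spare no bad committee. Assume this event. Then no honest view spares a bad committee, so no bad committee is open for an honest agent.

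All honest agents obtain the same bit and value from a good committee $z$. If the bit is 1, some honest round-4 view spares $z$. By Eq. (11), every honest round-3 view then spares $z$. Hence all honest agents have the same open committees.

Suppose some honest round-5 view satisfies (4). It spares some $z$, which must be good. By Eq. (11), every honest round-4 view spares $z$, so $z$ is open.

All unlocked honest agents therefore adopt the value of the same good committee. If any honest agent is locked, all honest agents already hold its value, and that committee returns it. So the honest agents end the phase with one value and decide in the next phase.

There are $O(\log^2n)$ phases for each committee size, and a phase of size $L'$ takes $O(L')$ rounds. The total is $O(L\log^2n)=O(n^\gamma\log^3n)$. ∎

### A.6 Theorem 1

Put $q(c)=(1-\beta)p(c)^{1-\gamma}$, which is a law by Eq. (1). In a fault-free run the decision is the histogram of the input, so every input is pivotal. Proposition 7 gives the lower bound.

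For the upper bound, run $n$ copies of Agree in parallel. An agent's input to copy $i$ is the label of sender $i$ in its round-5 view, or a blank. Output the histogram of the non-blank results. By validity, it contains every honest label.

Since $q$ sums to one on the support of $p$, every view has at most $q(c)n$ labels $c$ for some $c$ in that support. Apply Proposition 8 with $a=p(c)$, and take a union bound over $c$. ∎

### A.7 Theorem 2

Call the mode class 1 and the other class 2. In Eq. (2), the term for class 2 is $1-\ln2/\ln(1/p(2))\in(0,1)$. The term for class 1 is positive exactly when $(1-\beta)(1+\Delta)<1+\beta$, that is, when $\beta>\beta^*$.

**Protocol.** For each class $c$, run a binary copy of Agree on the bit "my round-5 view has more than $(n+f)/2$ labels $c$". Decide $c$ if copy $c$ returns 1, and $\perp$ if neither does.

If copy $c$ returns 1, some honest input was 1. Then more than $(n+f)/2-|B|\ge(n-|B|)/2$ honest labels equal $c$, so $c$ is the strict honest plurality. Conversely, an honest lead above $2f$ gives more than $(n+f)/2$ honest labels $c$, so all honest inputs to copy $c$ are 1. The protocol therefore solves certification.

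With probability $1-e^{-\Omega(n)}$, at least $h/2$ honest labels equal 1, and copy 2 has unanimous inputs. If $\beta<\beta^*$, then $(1-\beta)p(1)>(1+\beta)/2$, so copy 1 is also unanimous with probability $1-e^{-\Omega(n)}$. This proves (i).

Let $\beta>\beta^*$, and suppose copy 1 is not unanimous. One honest view has at most $(n+f)/2$ labels 1. Another has more, so the first view has fewer than $(n-f)/2$ labels 2. The first view thus has at most $q(c)n+1$ labels $c$ for both classes. Apply Proposition 8 to the class that attains the minimum in Eq. (2), with $a=p(c)$.

**Lower bound.** Let $k=\lfloor(n+f)/2\rfloor$. In a fault-free run with $k$ labels 1, regard $f$ of their holders as Byzantine agents who follow the protocol. Class 1 is not a strict plurality of the remaining labels, so the decision is not 1. In a run with $k+1$ labels 1, regard $f$ holders of label 2 as Byzantine. The remaining lead exceeds $2f$, so the decision is 1.

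Every input with exactly $k$ labels 1 is therefore pivotal. Under $q_n=(k/n,1-k/n)$, these inputs have probability at least $1/(n+1)$. Also $q_n\to q$, and Eq. (2) implies (3). Proposition 7 applies. ∎

### A.8 Theorem 3

Name the classes 0 and 1. Each agent runs Agree on the class that occurs more than $n/2$ times in its round-5 view, or on 0 if there is none. This satisfies classical validity, since $h>n/2$.

If every honest view has a majority class, these classes coincide and the inputs are unanimous. Otherwise some honest view has at most $n/2$ labels of each class. Choose $c$ with $p(c)\ge1/2$ and apply Proposition 8 with $a=1/2$, noting that $(1-\beta)2^{\gamma-1}=1/2$.

For the lower bound, validity forces $d(x)=0$ when $x$ has $f$ ones and $d(x)=1$ when it has $n-f$ ones. So every monotone path between these levels contains a pivotal input. Averaging over uniformly random paths gives a level $k\in[f,n-f]$ on which at least a fraction $1/(n+1)$ of the inputs are pivotal. Under $q_n=(1-k/n,k/n)$, the pivotal inputs then have probability at least $(n+1)^{-2}$.

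Pass to a subsequence on which $q_n\to q$. Both entries of $q$ are at least $\beta$. Put $\theta=1-\gamma$ and let $p(c)\propto q(c)^{1/\theta}$. By convexity,

$$q(c)=\Big(\sum_{c'}q(c')^{1/\theta}\Big)^{\theta}p(c)^\theta\ge2^{-\gamma}p(c)^\theta=(1-\beta)\,p(c)^{1-\gamma}.$$

The proof of Proposition 7 applies along this subsequence. ∎
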